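\documentclass{article}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\TV}{\mathrm{TV}}

\title{An integral test and a critical horizon for estimating longitudinal disparity effects among the exposed\\ without strict overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The interventional disparity indirect effect among the exposed is the change in mean outcome that an exposed group would experience if it were cared for as the unexposed are. We determine how much overlap between the two observed groups is needed to estimate this effect when care consists of $T$ decisions that respond to an evolving state of health. The outcome is bounded, and no Markov or mixing assumption is made. Suppose that, after standardization of baseline covariates, every set of histories with probability $p$ in one group has probability at least $f(p)$ in the other, where $f$ is convex, positive and $o(p)$ at zero. We study the worst-case risk of estimators that are given a fit of the likelihood with squared Hellinger error $\eps$. This risk tends to zero with $\eps$, uniformly in $T$, if and only if $\int_0^1 f(p)p^{-2}dp=\infty$. Its supremum over $T$ is then $\exp\{-(2+o(1))\int_\eps^1 f(p)p^{-2}dp\}$. If the integral converges, no sample size exponential in $T$ guarantees consistency, even in a model with two elements. For every such $f$, a Darboux sum of the same integral locates the boundary of consistency up to an arbitrarily small relative change in $T$. When only the $\chi^2$ divergences between the groups are bounded, the boundary is $T\sim\log_4\log(1/\eps)$. When only the Kullback--Leibler divergences are bounded, it is half the iterated logarithm of $1/\eps$.
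\end{abstract}

\section{Introduction}
\label{sec:introduction}

Our data have the time order $W\to A\to L_1\to Z_1\to\cdots\to L_T\to Z_T\to Y$. Here $W$ holds baseline covariates, $A$ is a non-manipulable exposure such as low income, $L_t$ is the state of health at visit $t$, $Z_t$ is the care given at that visit, and $Y$ is the outcome. We ask what would happen to the exposed if every decision about their care were made as it is made for unexposed subjects with the same history.

For a single decision taken directly after exposure, \citet{rytgaard2023} call the resulting contrast the \emph{interventional disparity indirect effect among the exposed} and develop its efficient estimation. A point of their work is that the intervention is taken from one observed group and applied to another, so that its positivity requirements concern the overlap of these groups. They observe that the requirements depend on the population targeted, and they explore limited overlap by simulation. Disparities in care, however, accumulate over many decisions, and each decision changes the health on which the next is based. Efficient estimators are available for a fixed number of visits \citep{zheng2017,zhou2022,wang2023,ou2026}. A typical assumption is \emph{strict overlap}: the probability of being exposed, given the entire history, is bounded away from zero and one. This already fails when one Gaussian measurement has different means in the two groups. The question is therefore what overlap is really needed, and for how many visits a given amount suffices.

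We answer both parts of this question in the minimax sense, for bounded outcomes. Overlap is described by a convex function $f$: a classifier that identifies a fraction $p$ of one group from its histories must wrongly flag at least a fraction $f(p)$ of the other. We allow $f(p)/p$ to vanish at zero at any speed. The information available about the likelihood is described by the squared Hellinger error $\eps$ of an initial fit, which is of order $1/n$ in a finite model. One quantity, the least upper Darboux sum of
\[
I(\eps)=\int_\eps^1\frac{f(p)}{p^2}\,dp
\]
with $2T$ cells, governs the problem. If it stays bounded, no estimator is uniformly consistent. If it diverges, even with slightly more cells, then substitution is uniformly consistent (Theorem \ref{thm:main}). Three more explicit results accompany this criterion.
\begin{itemize}
\item Consistency uniformly in $T$ is possible exactly when $I(0)=\infty$, and the worst-case risk is then $\exp\{-(2+o(1))I(\eps)\}$ (Theorem \ref{thm:test}). A bound on an exponential moment of the likelihood ratios between the groups is enough. A bound on a stretched exponential moment is not.
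\item If $f(p)/p$ vanishes faster than every negative power of $\log(1/p)$, there is a sharp critical number of visits. It is half the number of times $f$ must be iterated to get from $1$ to $\eps$ (Theorem \ref{thm:horizon}).
\item For fixed $T$ and $f(p)=cp^\alpha$ near zero, with $\alpha^{2T}>2$, the risk has exact order $\eps^{\alpha^{-2T}}$ (Theorem \ref{thm:fixed}).
\end{itemize}

Section \ref{sec:setting} sets up the notation. Section \ref{sec:target} defines the parameter and the overlap model and reviews earlier work. Section \ref{sec:problem} states the main theorems. Section \ref{sec:substitution} treats the estimator, and Section \ref{sec:examples} works out particular overlap conditions. Section \ref{sec:event} covers censored event histories and a conditional form of overlap, and Section \ref{sec:discussion} concludes. The longer proofs are in the appendices.

\section{Setting and notation}
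\label{sec:setting}

We observe $n$ exposed ($A=1$) and $n$ unexposed ($A=0$) subjects, sampled independently from the two groups of a population with law $P$. The outcome $Y$ lies in $[0,1]$. The variables $W$, $L_t$ and $Z_t$ take values in arbitrary standard Borel spaces.

\begin{example}
\citet{rytgaard2023} consider whether heart failure patients with low income would fare better if they started treatment as often as patients with high income. Over a year of follow-up, let $L_t$ record symptoms and laboratory values at visit $t$, and let $Z_t$ record whether treatment is started, adjusted or stopped. The policy of interest gives low-income patients the whole course of management that high-income patients receive. Their response to treatment remains their own.
\end{example}

Put $N=2T$ and write $X_{2t-1}=L_t$, $X_{2t}=Z_t$ and $X_{N+1}=Y$. Let $\F_t=\sigma(W,X_1,\ldots,X_t)$, and let $g_{a,t}$ be the conditional density of $X_t$ given $\F_{t-1}$ and $A=a$, with respect to a fixed dominating measure. Let $\mu$ be the law of $W$ among the exposed. We assume that it is absolutely continuous with respect to the law of $W$ among the unexposed.

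Let $P_a$ be the law that draws $W$ from $\mu$ and each $X_t$ from $g_{a,t}$. Thus $P_1$ is the observed law of the exposed, and $P_0$ is that of the unexposed, standardized to the covariates of the exposed. The outcomes of the unexposed are not needed, so $P_0$ is taken on $\F_N$. We write $h^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$ for the squared Hellinger distance and $\TV\le h$ for total variation. For a second law $P'$ with the same $\mu$, put
\[
\err(P,P')=h^2(P_0,P_0')+h^2(P_1,P_1').
\]

\section{Target parameter}
\label{sec:target}

Set $a_t=1$ for odd $t$ and $a_t=0$ for even $t$. The \emph{hybrid law} $H$ draws $W$ from $\mu$ and each $X_t$ from $g_{a_t,t}$. It takes health and outcome from the exposed and care from the unexposed. The target parameter is
\[
\Psi(P)=\Psi_0(P)-\Psi_1(P),\qquad \Psi_0(P)=\EE_H[Y],\qquad \Psi_1(P)=\EE_{P_1}[Y].
\]
For $T=1$, constant $L_1$ and binary $Z_1$, this is the parameter of \citet{rytgaard2023}. A sample mean estimates $\Psi_1$ with mean absolute error at most $n^{-1/2}$, so we concentrate on $\Psi_0$.

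\subsection{Interventional interpretation and overlap}

An \emph{overlap profile} is a convex function $f:[0,1]\to[0,\infty)$ that is positive on $(0,1]$, has slope at most $1/4$, and satisfies $f(0)=0$ and $f(p)/p\to0$ as $p\to0$. The bound on the slope is a normalization. Any convex function with the other properties can be made to satisfy it, without changing it near zero, by continuing it along a tangent. We therefore specify profiles only near zero.

With superscripts denoting counterfactuals under a sequence of decisions $\bar z$, the assumptions are:
\begin{enumerate}
\item[(A1)] for every $t$ and $\bar z$, $(L_{t+1}^{\bar z},\ldots,L_T^{\bar z},Y^{\bar z})$ is independent of $Z_t$ given $\F_{2t-1}$ and $A=1$;
\item[(A2)] the observed variables equal their counterfactuals under the decisions actually taken;
\item[(A3)] $P_{1-a}(B)\ge f\{P_a(B)\}$ for $a=0,1$ and every $B\in\F_N$.
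\end{enumerate}
Assumption (A3) bounds the ROC curve for telling the groups apart. It involves neither $H$ nor the outcome. It makes $P_0$ and $P_1$ mutually absolutely continuous on $\F_N$. Their conditional distributions are then equivalent at almost every history, so by induction $H$ is equivalent to both on $\F_N$. Under (A1)--(A3), the g-formula of \citet{robins1986} identifies $\Psi_0(P)$ with the mean outcome of the exposed when their care is drawn from the densities $g_{0,2t}$. No intervention on $A$ is involved.

The statistical results use only (A3). We write $\M_T(f)$ for the set of laws with $T$ visits that satisfy it.

\subsection{Results in related literature}
\label{sec:related}

Apart from the choice of $\mu$, which plays no role in our proofs, $\Psi_0$ is the longitudinal mediation functional of \citet{zheng2017} and \citet{wang2023} with a baseline exposure. It is also the generalized mediation functional of \citet{zhou2022} with alternating exposure levels. These papers, and the recent extension by \citet{ou2026} to repeated treatments and several mediators, give influence functions and multiply robust estimators for a fixed number of variables. Strict overlap is Assumption 3* of \citet{zhou2022}. For a single treatment, \citet{damour2021} show how restrictive strict overlap becomes in high dimension, and \citet{khan2010} show that its failure slows estimation.

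In off-policy evaluation, the exponential growth of weights with $T$ is called the curse of horizon \citep{liu2018}. Without Markov structure it also affects policies defined from the observed law \citep{kallus2020}. Remedies rest on Markov or mixing assumptions \citep{liu2018,hu2023}, as does the dynamic mediation analysis of \citet{ge2023}. Here the only assumption compares two observed laws. We know of no published necessary and sufficient condition of this kind.

Several tools come from elsewhere. Profiles are a form of the trade-off functions of \citet{dong2022}, whose iterates also govern group privacy. The risk below is the structure-agnostic risk of \citet{balakrishnan2023}, and one of our lower bounds uses the mixture argument of \citet{robins1997}. The densities of $P_0$ and $P_1$ relative to $H$ form a bi-martingale in the sense of \citet{aumann1986}. We test it against a function of two variables, following the method of \citet{burkholder1984}. Our least favorable laws resemble staircase laminates \citep{faraco2003,boros2013}. Integral tests with a borderline at exponential integrability, and logarithmic estimates at that borderline, are known for mappings of finite distortion \citep{kauhanen2003,astala2010}. That analogy suggested the form of Theorem \ref{thm:test}, but we use no result from that theory.

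\section{Statistical estimation problem}
\label{sec:problem}

Flexible estimation starts from an initial fit $P^\circ$ of the conditional densities. For $0<\eps<1$ define
\[
\Risk_T(n,\eps)=\sup_{P^\circ}\ \inf_{\hat\psi}\ \sup_{P\in\M_T(f):\ \err(P,P^\circ)\le\eps}\EE_P\big|\hat\psi-\Psi_0(P)\big|.
\]
The estimator may use the data, $P^\circ$, $f$ and $\eps$ in any way. The outer supremum also ranges over the sample spaces and over $\mu$, which $P$ and $P^\circ$ share. Section \ref{sec:substitution} deals with unknown $\mu$.

For an integer $k\ge1$ let
\begin{equation}
J_k(\eps)=\min_{1=p_0\ge p_1\ge\cdots\ge p_k=\eps}\ \sum_{j=1}^k f(p_{j-1})\Big(\frac1{p_j}-\frac1{p_{j-1}}\Big).
\label{eq:J}
\end{equation}
This is the least upper Darboux sum, with $k$ cells, of $f$ against the measure $p^{-2}dp$. It is nonincreasing in $k$ and in $\eps$, and $J_k(\eps)\ge I(\eps)$.

\begin{thm}[Criterion for consistent estimation]
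\label{thm:main}
For every overlap profile $f$, all $n,T\ge1$, $\eps\in(0,1)$ and $\eta\in(0,1]$,
\[
\exp\{-7-18J_{2T}(\eps)\}\ \le\ \Risk_T(n,\eps)\ \le\ 23\,\big\{\eta\,J_{\lfloor2(1+\eta)T\rfloor+1}(\eps)\big\}^{-1/2}.
\]
\end{thm}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Thus, along any sequence $(n,T,\eps)$, the risk stays away from zero if $J_{2T}(\eps)$ is bounded. It tends to zero if the sum diverges after $T$ is enlarged by an arbitrarily small fixed fraction. The constants do not depend on $f$.

Two features are common to this theorem and the next three. Every upper bound holds for $|\Psi_0(P^\circ)-\Psi_0(P)|$, and the fit $P^\circ$ need not satisfy any overlap condition. For $\eps=1/n$, every lower bound holds even when $P$ is known to be one of two specified laws.

\begin{thm}[Integral test and sharp rate]
\label{thm:test}
Let $f$ be an overlap profile and let $\eps\to0$, with $n$ and $T$ depending arbitrarily on $\eps$.
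\begin{enumerate}
\item[a.] If $\int_0^1f(p)p^{-2}dp=\infty$, then uniformly in $n$ and $T$,
\[
\Risk_T(n,\eps)\le\exp\Big\{-(2+o(1))\int_\eps^1\frac{f(p)}{p^2}\,dp\Big\}.
\]
The reverse inequality holds whenever $T/\log(1/\eps)\to\infty$.
\item[b.] If $\int_0^1f(p)p^{-2}dp<\infty$, then $\liminf\Risk_T(n,\eps)>0$ whenever $\log(1/\eps)=O(T)$.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix \ref{app:test}.
\end{proof}

Taking $\eps=1/n$ reveals a gap. Either consistency requires no relation between $n$ and $T$, or it requires $n$ to grow faster than every exponential in $T$. The next theorem says how much faster. Let $\nu(\eps)$ be the least $j$ for which the $j$-fold iterate $f(f(\cdots f(1)))$ is at most $\eps$.

\begin{thm}[Critical horizon]
\label{thm:horizon}
Let $f$ be an overlap profile with $f(p)/p=O\{\log^{-b}(1/p)\}$ as $p\to0$ for every $b>0$. Fix $\eta\in(0,1)$ and let $\eps\to0$, with $n$ arbitrary.
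\begin{enumerate}
\item[a.] If $T\le(1-\eta)\nu(\eps)/2$, then $\Risk_T(n,\eps)\to0$.
\item[b.] If $T\ge(1+\eta)\nu(\eps)/2$, then $\liminf\Risk_T(n,\eps)>0$.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix \ref{app:horizon}.
\end{proof}

The loss is already visible with few visits.

\begin{thm}[Exact rate at a fixed horizon]
\label{thm:fixed}
Let $f(p)=cp^\alpha$ near zero, with $c>0$ and $\alpha>1$. Fix $T$ with $\alpha^{2T}>2$. Then, uniformly in $n$,
\[
\Risk_T(n,\eps)\asymp\eps^{\alpha^{-2T}}\qquad(\eps\to0),
\]
with constants depending on $f$ and $T$.
\end{thm}

\begin{proof}
See Appendix \ref{app:fixed}.
\end{proof}

For $\alpha=2$ and $\eps=1/n$ the rate is $n^{-1/4^T}$, so each further visit takes a fourth root.

The least favorable laws have a simple clinical reading. A patient stays ill and on treatment until either recovery or discontinuation. The exposed leave this state mainly by discontinuing, and the unexposed mainly by recovering. Long stays are therefore rare in both observed groups. The intervention combines the low recovery rate of one group with the low discontinuation rate of the other. Assumption (A3) limits how low these two rates can be. Informally, by the time a fraction $\eps$ of each observed group remains, each has a cumulative hazard of about $I(\eps)$. A fraction $e^{-2I(\eps)}$ of the hybrid population is then in a state about which the data say almost nothing. Theorem \ref{thm:test}a shows that no dependence on the past, however intricate, gives a worse exponent.

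\section{Substitution estimation}
\label{sec:substitution}

Let $\hat H$ be the hybrid law formed from fitted conditional densities, and put
\[
\hat\psi_n=\frac1n\sum_{i:A_i=1}\big(\EE_{\hat H}[Y\mid W=W_i]-Y_i\big).
\]
If the fit comes from a separate sample, replacing $\mu$ and $\Psi_1$ by empirical averages adds at most $n^{-1/2}$ to the upper bounds of Section \ref{sec:problem}. The estimator does not use $f$.

Suppose that the density of $\mu$ relative to the covariate law of the unexposed is at most $\kappa$. Since $h^2$ is at most the Kullback--Leibler divergence, $\err$ is at most $\kappa$ times the sum of the excess log-likelihood risks in the two groups. Any guarantee for a log-likelihood learner can thus be inserted for $\eps$. The lower bounds apply to all estimators, so targeting or other debiasing cannot improve the worst-case thresholds and rates. For finite models the criterion can be stated without an initial fit.

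\begin{thm}[Finite models]
\label{thm:finite}
Fix an overlap profile $f$, an integer $M\ge2$ and $\kappa\ge1$. Let $T=T_n$, and consider submodels of $\M_T(f)$ with at most $M$ elements and covariate density ratio at most $\kappa$.
\begin{enumerate}
\item[a.] If $J_{\lfloor2(1+\eta)T\rfloor+1}(1/n)\to\infty$ for some $\eta\in(0,1]$, then $\hat\psi_n$, computed from the maximum likelihood fit given $W$, is consistent for $\Psi$ uniformly over all such submodels.
\item[b.] If $J_{2T}(1/n)$ is bounded, there are such submodels over which no estimator of $\Psi$ is uniformly consistent.
\end{enumerate}
\end{thm}

\begin{proof}
The square root of the likelihood ratio of a candidate $P'$ to $P$ has mean at most $\exp\{-n\err(P,P')/(2\kappa)\}$, where $\err$ is computed with the true $\mu$. Markov's inequality and a union bound give $\err=O_P(1/n)$ for the fit, uniformly. The empirical averages for the $M$ candidates have errors $O_P(n^{-1/2})$.

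For $1\le b<1/\eps$, divide the points $p_1,\ldots,p_k$ of a partition for $J_k(b\eps)$ by $b$. Since $f(p/b)\le f(p)/b$, this gives $J_k(\eps)\le b\{J_k(b\eps)+1\}$. So the divergence assumed in part a persists at $b/n$ for every fixed $b$, and the upper bound of Theorem \ref{thm:main} proves part a. Part b is the two-point form of its lower bound, together with the consistency of the sample mean for $\Psi_1$.
\end{proof}

\section{Examples of overlap conditions}
\label{sec:examples}

Table \ref{tab:profiles} follows by evaluating $I(\eps)$ and $\nu(\eps)$. Here $\Phi$ is the standard normal distribution function, and $\log^*x$ is the number of logarithms needed to bring $x$ down to at most one. The fourth row is the profile of two normal distributions $d$ standard deviations apart. Each iteration of that profile lowers the normal quantile by $d$.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
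\toprule
$f(p)$ near zero & conclusion\\
\midrule
$cp/\log^\beta(1/p)$, $0<\beta<1$ & $\sup_T\Risk_T=\exp\{-(\frac{2c}{1-\beta}+o(1))\log^{1-\beta}(1/\eps)\}$\\[2pt]
$cp/\log(1/p)$ & $\sup_T\Risk_T=\{\log(1/\eps)\}^{-2c+o(1)}$\\[2pt]
$cp/\log^\beta(1/p)$, $\beta>1$ & $\sup_T\Risk_T$ is bounded away from zero\\[2pt]
$\Phi\{\Phi^{-1}(p)-d\}$ & critical horizon $\sim d^{-1}\{\frac12\log(1/\eps)\}^{1/2}$\\[2pt]
$cp^\alpha$, $\alpha>1$ & critical horizon $\sim\log\log(1/\eps)/(2\log\alpha)$\\[2pt]
$\exp(-cp^{-\beta})$, $\beta>0$ & critical horizon $\sim\frac12\log^*(1/\eps)$\\
\bottomrule
\end{tabular}
\caption{Consequences of Theorems \ref{thm:test} and \ref{thm:horizon}, for constants $c,d>0$.}
\label{tab:profiles}
\end{table}

Moment conditions translate into profiles. Let $\Lambda_a=dP_a/dP_{1-a}$ on $\F_N$. This is the factor by which the follow-up history multiplies the odds of belonging to group $a$. Under (A3),
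\begin{equation}
p=P_a(\Lambda_a>s)\quad\text{satisfies}\quad f(p)\le p/s.
\label{eq:tail}
\end{equation}

\begin{example}[Exponential moments]
Suppose $\EE_{P_a}\exp(c\Lambda_a)\le C$ for $a=0,1$. If $P_a(B)=p$, Jensen's inequality gives $\EE_{P_a}[\Lambda_a\mid B]\le c^{-1}\log(C/p)$, and then $P_{1-a}(B)\ge cp/\log(C/p)$. The risk is therefore at most $\{\log(1/\eps)\}^{-2c+o(1)}$ for all $T$. In contrast, given $0<\theta<1$, take the third row of Table \ref{tab:profiles} with $1<\beta<1/\theta$. By \eqref{eq:tail}, $\EE_{P_a}\exp(\Lambda_a^\theta)$ is bounded over that model, uniformly in $T$, yet uniform consistency fails.
\end{example}

\begin{example}[Divergence bounds]
Fix any $d>0$. If (A3) is replaced by the assumption that both $\chi^2$ divergences between $P_0$ and $P_1$ on $\F_N$ are at most $d$, the critical horizon is asymptotic to $\log_4\log(1/\eps)$. With Kullback--Leibler divergences it is asymptotic to $\frac12\log^*(1/\eps)$.

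For the positive direction, the Cauchy--Schwarz and data processing inequalities give (A3) with $f(p)=p^2/(1+d)$ and $f(p)=\exp\{-(d+2)/p\}$ near zero, respectively. For the negative direction, \eqref{eq:tail} shows that the respective divergences are bounded, uniformly in $T$, under the profiles $p^\alpha$ with $1<\alpha<2$ and $\exp(-p^{-1/2})$. Confine the laws of Appendix \ref{app:lower} to a baseline stratum of small fixed probability, with $P_0=P_1$ and $Y=0$ elsewhere. This multiplies the divergences and the lower bound by that probability, so the divergences can be made smaller than $d$. Finally, take $\alpha$ close enough to $2$ for the given $\eta$ in Theorem \ref{thm:horizon}.
\end{example}

\section{Extension to event history settings}
\label{sec:event}

Event histories on a time grid fit into Section \ref{sec:setting}. The variable $L_t$ records events, including competing ones, and $Y$ indicates an event of the type of interest by the end of follow-up. A bound that is uniform in $T$ then holds however fine the grid is.

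Suppose that censoring is independent given the observed past, and that the probability of remaining uncensored is at least $s>0$ along every path. Give $P$ and $P'$ the same censoring mechanism. The uncensored paths alone contribute at least $s\,h^2(P_a,P_a')$ to the squared Hellinger distance between the censored laws. Hence all upper bounds hold with $\eps/s$ in place of $\eps$, where $\eps$ now measures the fit to the censored data. The lower bounds persist, because absence of censoring is a special case.

The lower bounds rely on histories after which the two groups are ever easier to tell apart. Many event history models exclude this. Our last result shows that excluding it removes the integral condition altogether.

\begin{thm}[Overlap from every history onwards]
\label{thm:conditional}
Let $f$ be any overlap profile. Suppose that, for every $t<N$ and almost every history, (A3) holds for the conditional laws of $(X_{t+1},\ldots,X_N)$ given $\F_t$. Then $|\Psi_0(P')-\Psi_0(P)|\to0$ as $\err(P,P')\to0$, uniformly over $T$, such $P$, and all $P'$. If $f(p)\ge cp^\alpha$ for some $c>0$ and $\alpha>1$, the difference is at most $C\err(P,P')^\beta$, where $C,\beta>0$ depend only on $f$.
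\end{thm}

\begin{proof}
See Appendix \ref{app:conditional}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Whether one group's course of care can be evaluated in another group is decided, in the worst case, by the extreme corner of the ROC curve that separates them. Overall similarity does not settle the matter. Two groups can be arbitrarily close in $\chi^2$ divergence while the effect of equalizing about $\log_4\log n$ visits cannot be estimated. On the other hand, unbounded likelihood ratios are compatible with consistency over any number of visits, provided that the integral test is met. When it is not, a study with long follow-up needs a further assumption, such as the one in Theorem \ref{thm:conditional}.

These are minimax statements, and a particular law may be much easier than the worst one with its profile. The two bounds of Theorem \ref{thm:main} identify when the risk vanishes, but they do not match as rates. We have matching rates in the regimes of Theorem \ref{thm:test}a, on the logarithmic scale, and of Theorem \ref{thm:fixed}, up to constants. The exact rate for general $(f,T,\eps)$ remains open, as does the question of whether the slack $\eta$ can be removed for irregular profiles.

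\appendix

\section{Stability of the hybrid law}
\label{app:stability}

In Appendices \ref{app:stability} and \ref{app:tails}, $P\in\M_T(f)$. For $0\le t\le N$ put
\[
U_t=\frac{dP_1}{dH}\Big|_{\F_t}=\prod_{s\le t,\ s\text{ even}}\frac{g_{1,s}}{g_{0,s}},\qquad
V_t=\frac{dP_0}{dH}\Big|_{\F_t}=\prod_{s\le t,\ s\text{ odd}}\frac{g_{0,s}}{g_{1,s}}.
\]
Both are $H$-martingales starting at one, and \emph{at most one of them moves at each step}. Moreover, $V$ is a $P_1$-martingale and $U$ is a $P_0$-martingale. For $0<x\le1$ define
\[
m_t=\min_{s\le t}\min(U_s,V_s),\qquad \sigma_x=\min\{t\le N:m_t<x\},\qquad G(x)=H(m_N<x),
\]
with $\sigma_x=N+1$ if there is no such $t$. On $\{\sigma_x\le N\}$, one coordinate is below $x$ at time $\sigma_x$. The other has not moved, so it is at least $m_{\sigma_x-1}\ge x$.

\begin{lemma}
\label{lem:stability}
Let $P'$ be any law with $\err(P,P')\le\eps$, and put $\Delta=|\Psi_0(P')-\Psi_0(P)|$. Let $1\ge x_1>\cdots>x_k>0$, $c_1=1$, and $c_i=G(x_{i-1})$ for $i\ge2$. Then
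\begin{equation}
\Delta\le G(x_k)+\frac{4\eps}{x_k}+4\sum_{i=1}^k\sqrt{\frac{c_i\eps}{x_i}}.
\label{eq:stab:k}
\end{equation}
In particular, for every $0<x\le1$,
\begin{equation}
\Delta\le G(x)+5\sqrt{\eps/x}.
\label{eq:stab:1}
\end{equation}
\end{lemma}

\begin{proof}
We first derive the facts we need about the discrete Hellinger process \citep[cf.][]{jacod2003}. Let $Q,Q'$ be laws of a finite sequence with the same initial distribution and conditional densities $q_t,q_t'$. Put
\[
R_t=\prod_{s\le t}(q_s'/q_s)^{1/2},\qquad h_t^2=\int(\sqrt{q_t}-\sqrt{q_t'})^2 .
\]
Then $\EE_Q[R_t\mid\F_{t-1}]=R_{t-1}(1-h_t^2/2)$. Write $Q^\theta$ for the restriction of $Q$ to $\F_\theta$, where $\theta$ is a stopping time. Summing over $t\le\theta$ and using $\EE_QR_\theta^2\le1$ gives
\begin{equation}
\EE_Q(1-R_\theta)^2\le h^2(Q^\theta,Q'^\theta)=2-2\EE_QR_\theta=\EE_Q\sum_{t\le\theta}R_{t-1}h_t^2.
\label{eq:hell}
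\end{equation}
For stopping times $\theta'\le\theta$, splitting an event according to whether $\theta'=\theta$ gives
\begin{equation}
\TV(Q^\theta,Q'^\theta)\le Q(\theta'<\theta)+\TV(Q^{\theta'},Q'^{\theta'}).
\label{eq:split}
\end{equation}
All stopping rules below are taken to stop at the first zero denominator, which is a null event under the unprimed laws.

Put $S=\EE_Q\sum_{t\le\theta}h_t^2$, and let $\theta'$ be the minimum of $\theta$ and the first time that $R_t>2$. By \eqref{eq:hell}, both $h^2(Q^{\theta'},Q'^{\theta'})$ and $Q(\theta'<\theta)$ are at most $2S$. Hence
\begin{equation}
\TV(Q^\theta,Q'^\theta)\le\min(1,2S+\sqrt{2S})\le2\sqrt{2S}.
\label{eq:tv}
\end{equation}

Now let $R^a_t$ and $h_{a,t}$ refer to the pair $(P_a,P_a')$. Let $\tau$ be the first $t\le N$ with $\min(R_t^0,R_t^1)<1/2$, or $N+1$ if there is none. Put $\theta_0=0$ and $\theta_i=\tau\wedge\sigma_{x_i}$. On the event $\{t\le\theta_i\}\in\F_{t-1}$ we have $dH/dP_a|_{\F_{t-1}}\le1/x_i$ and $R^a_{t-1}\ge1/2$ for both $a$. So \eqref{eq:hell} yields
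\begin{equation}
\EE_H\sum_{t\le\theta_i}h_{a_t,t}^2\le\frac2{x_i}\sum_{a}\EE_{P_a}\sum_tR^a_{t-1}h_{a,t}^2\le\frac{2\eps}{x_i}.
\label{eq:sumh}
\end{equation}
Applying \eqref{eq:hell} at the first time that $R^a_t<1/2$ gives $P_a(\min_{t\le N}R_t^a<1/2)\le4h^2(P_a,P_a')$. Changing measure on $\{m_N\ge x_k\}$, we obtain
\begin{equation}
H(\theta_k\le N)\le G(x_k)+4\eps/x_k.
\label{eq:exit}
\end{equation}

Let $H'$ be the hybrid law of $P'$, and cut the path into the segments $(\theta_{i-1},\theta_i]$. By the chain rule for total variation, $\TV(H^{\theta_k},H'^{\theta_k})$ is at most the sum over $i$ of the $H$-expected distance between the two conditional laws of segment $i$ given $\F_{\theta_{i-1}}$. The event that segment $i$ is nonempty belongs to $\F_{\theta_{i-1}}$ and has $H$-probability at most $c_i$. By \eqref{eq:tv} applied conditionally, Cauchy--Schwarz and \eqref{eq:sumh}, the $i$th term is at most $4\sqrt{c_i\eps/x_i}$. Since $\Delta\le\TV(H,H')$, \eqref{eq:split} and \eqref{eq:exit} give \eqref{eq:stab:k}. Inequality \eqref{eq:stab:1} is trivial if $\sqrt{\eps/x}\ge1/5$, and otherwise it follows from the case $k=1$.
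\end{proof}

\section{Two inequalities for the hybrid weights}
\label{app:tails}

The first inequality turns a law with large weights into a partition with few cells and a small Darboux sum.

\begin{lemma}
\label{lem:orbit}
Let $x,\eta\in(0,1]$, $G(x)>0$ and $K\ge8/\{\eta G(x)\}$. Then
\[
J_{\lfloor(1+\eta)N\rfloor+1}(x/K)\le5K.
\]
\end{lemma}

\begin{proof}
For $0<y\le1$ put
\[
D(y)=\tfrac12\{P_1(V_N\le2y)+P_0(U_N\le2y)\}.
\]

\emph{Step 1: a lower bound for $D$.} Let $B=\{\sigma_y\le N,\ V_{\sigma_y}<y\}$. Since $V$ is a nonnegative $P_1$-martingale, Markov's inequality given $\F_{\sigma_y}$ shows that
\[
2P_1(V_N\le2y)\ge P_1(B)=\EE_H[U_{\sigma_y};B]\ge\EE_H[m_{\sigma_y-1};B].
\]
Adding the inequality with the two groups exchanged gives
\begin{equation}
\EE_H[m_{\sigma_y-1};\ \sigma_y\le N]\le4D(y).
\label{eq:record}
\end{equation}
In particular, $4D(y)\ge yG(x)$ for $x\le y\le1$. Define $y_0=x$ and $y_{i+1}=KD(y_i)$ as long as $y_i\le1$. Then $y_{i+1}\ge2y_i$, so there is a first index $k\ge1$ with $y_k>1$.

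\emph{Step 2: the sequence is short.} For $i<k$, \eqref{eq:record} and Markov's inequality give
\[
H(\sigma_{y_i}\le N,\ m_{\sigma_{y_i}-1}\ge y_{i+1})\le4/K\le\eta G(x)/2.
\]
Thus, with $H$-probability at least $(1-\eta/2)G(x)$, we have $m_N<x$ and one of the $N$ values $m_0,\ldots,m_{N-1}$ lies in $[y_i,y_{i+1})$. These intervals are disjoint. Summing over $i<k$ gives $k(1-\eta/2)G(x)\le NG(x)$, and so $k\le(1+\eta)N$.

\emph{Step 3: its Darboux sum is small.} By convexity and (A3),
\begin{align*}
2f\{D(y)\}&\le P_0(V_N\le2y)+P_1(U_N\le2y)\\
&=\EE_H\big[V_N\1\{V_N\le2y\}+U_N\1\{U_N\le2y\}\big].
\end{align*}
Because $y_{i+1}\ge2y_i$, we have $\sum_i(v/y_i)\1\{v\le2y_i\}\le4$ for every $v\ge0$. Hence
\[
\sum_{i<k}f\{D(y_i)\}/y_i\le4.
\]
Recall that $y_{i+1}/K=D(y_i)\le1$. The points $1\ge y_k/K>\cdots>y_0/K$ therefore form a partition of $[x/K,1]$ with $k+1$ cells. The first cell contributes at most $f(1)K/y_k\le K/4$ to \eqref{eq:J}. The others contribute at most $K\sum_{i<k}f\{D(y_i)\}/y_i\le4K$.
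\end{proof}

The second inequality ignores the number of steps and gives the constant $2$ in Theorem \ref{thm:test}.

\begin{lemma}
\label{lem:ode}
For $0<x<1$ there is a continuously differentiable $\phi:[x,1]\to[0,1]$ such that
\[
\phi(y)\ge G(x)(1-x/y)^2,\qquad y^2\phi'(y)\ge4f\{y\phi(y)/2\}.
\]
\end{lemma}

\begin{proof}
Let $u,v$ be the values of $U,V$ at time $\sigma_x\wedge N$. Put
\[
\chi_y=\Big(1-\frac{u\wedge v}{y}\Big)_+,\qquad\phi(y)=\EE_H\chi_y^2 .
\]
The first inequality is immediate. Dominated convergence gives $y^2\phi'(y)=2\EE_H[\chi_y(u\wedge v)]$.

The process $(y-U_t)(y-V_t)$ is an $H$-martingale, since only one factor moves at each step. On $\{\sigma_y\le N\}$ it is nonpositive at time $\sigma_y\le\sigma_x\wedge N$. Therefore
\[
\EE_H[(y-u)(y-v);\ \sigma_y\le N]\le0.
\]
The event $\{u\wedge v<y\}$ is contained in $\{\sigma_y\le N\}$, and outside it the product is nonnegative. It follows that $\EE_H[\chi_y\{y-(u\vee v)\}]\le0$, and hence
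\begin{equation}
\EE_H[\chi_y(u\vee v)]\ge y\EE_H\chi_y\ge y\phi(y).
\label{eq:bimart}
\end{equation}

By Jensen's inequality over level sets, (A3) extends from events to $\F_N$-measurable functions with values in $[0,1]$. Apply it with $a=1$ to $\chi_y\1\{u\ge v\}$ and with $a=0$ to $\chi_y\1\{u<v\}$. Adding the results and using convexity gives
\[
\EE_H[\chi_y(u\wedge v)]\ge2f\big(\tfrac12\EE_H[\chi_y(u\vee v)]\big).
\]
Together with \eqref{eq:bimart}, this is the second inequality.
\end{proof}

\section{Least favorable laws}
\label{app:lower}

\begin{lemma}
\label{lem:chain}
Let $S$ be even with $2\le S\le2T$. Let $\frac12\ge z_0>\cdots>z_S>z_{S+1}=0$, where the differences $z_{j-1}-z_j$ are nonincreasing in $j$ and $z_S\le\eps/2$. Put $\delta_j=f(z_{j-2})-f(z_j)$ for $2\le j\le S+1$. Then, for every $n$,
\begin{equation}
\Risk_T(n,\eps)\ge\frac{z_0}{27}\Big(1+\frac{\delta_{S+1}}{z_S}\Big)^{-3}\exp\Big(-\sum_{j=2}^S\frac{\delta_j}{z_{j-1}}\Big).
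\label{eq:chain}
\end{equation}
If $\eps=1/n$, the same bound holds for the minimax risk over two laws in $\M_T(f)$.
\end{lemma}

\begin{proof}
\emph{Step 1: construction.} Let $W$ be uniform on $[0,1]$ in both groups. Given $W$, the law depends on a number $\xi=\xi(W)\in[1,2]$. The variables $X_1,\ldots,X_S$ are binary and remain zero after the first zero, and $X_{S+1},\ldots,X_N$ are constant. With $B_j=\{X_j=1\}$, prescribe, conditionally on $W$,
\[
P_{a_j}(B_j)=z_{j-1},\qquad P_{1-a_j}(B_j)=z_j+\delta_{j+1}+(\xi-1)z_S\1\{j=S\}\qquad(1\le j\le S).
\]
The atoms are $E_1=B_1^c$, the sets $E_j=B_{j-1}\setminus B_j$ for $2\le j\le S$, and $B_S$. Both groups give $E_1$ probability at least $1/4$. For $j\ge2$ put $d_j=z_{j-2}-z_j$. Then
\[
P_{a_j}(E_j)=\delta_j,\qquad P_{1-a_j}(E_j)=d_j-\delta_{j+1}-(\xi-1)z_S\1\{j=S\}.
\]
The slope bound and the monotone differences give $0<\delta_j\le d_j/4$, $\delta_{j+1}\le d_j/4$ and $z_S\le d_S/2$. Hence
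\begin{equation}
\delta_j\le P_{1-a_j}(E_j)\le d_j,
\label{eq:atoms}
\end{equation}
and both laws are well defined. Set $Y=0$ except for exposed subjects in $B_S$, and let $P_1(B_S,Y=1\mid W)=z_S$.

\emph{Step 2: overlap.} By Jensen's inequality it suffices to check (A3) given $W$. Fix $a$. An event containing $E_1$ has $P_{1-a}$-probability at least $1/4\ge f(1)$. The other atoms are of two kinds.

The first kind consists of the $E_j$ with $a_j=1-a$, together with $B_S$ if $a=0$. Attach the interval $[z_j,z_{j-2}]$ to $E_j$, and $[z_{S+1},z_{S-1}]$ to $B_S$. These intervals do not overlap. The $P_a$-probability of each such atom is at most the length of its interval, and its $P_{1-a}$-probability is at least the increment of $f$ over that interval. As $f'$ is nondecreasing, a union of these atoms with $P_a$-probability $p'$ has $P_{1-a}$-probability at least $f(p')$.

Every remaining atom satisfies $P_{1-a}\ge P_a/4$. For $E_j$ this follows from \eqref{eq:atoms}, and for $B_S$ from $P_1(B_S)\le2z_S+z_{S-1}/4\le4P_0(B_S)$. Since $f(p')+p''/4\ge f(p'+p'')$, (A3) follows.

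\emph{Step 3: the parameter.} The hybrid law of the history does not depend on $\xi$, and
\[
H(B_S\mid W)=H(B_S)=z_0\prod_{j=2}^S\frac{z_{j-1}}{z_{j-1}+\delta_j}\ge z_0\exp\Big(-\sum_{j=2}^S\frac{\delta_j}{z_{j-1}}\Big).
\]
With $b=\delta_{S+1}/z_S$ we have $\Psi_0=H(B_S)\,\EE[\{b+\xi(W)\}^{-1}]$.

\emph{Step 4: arbitrary $n$.} Let $P^\circ$ be the law with $\xi\equiv3/2$. Divide $[0,1]$ into $k$ equal intervals, and let $\xi$ equal $1$ or $2$ on each according to independent fair coins. Every resulting law $P^\xi$ is in $\M_T(f)$. Also $\err(P^\xi,P^\circ)\le\int|dP_1^\xi-dP_1^\circ|=z_S\le\eps$. The prior mean of $\Psi_0(P^\xi)$ exceeds $\Psi_0(P^\circ)$ by
\[
\Gamma=H(B_S)\Big\{\frac1{2(b+1)}+\frac1{2(b+2)}-\frac1{b+3/2}\Big\}\ge\frac{H(B_S)}{4(b+3/2)^3}\ge\frac{2H(B_S)}{27(1+b)^3}.
\]
The law of an exposed subject given $W$ is affine in $\xi(W)$, and that of an unexposed subject does not involve $\xi$. So the mixture of the sample laws agrees with the sample law under $P^\circ$ unless two exposed subjects share an interval. This has probability at most $n^2/k$. An estimator may be assumed to lie in $[0,1]$, and then its means under the mixture and under $P^\circ$ differ by at most $n^2/k$. Its maximal risk is therefore at least $(\Gamma-n^2/k)/2$. Letting $k\to\infty$ proves \eqref{eq:chain}.

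\emph{Step 5: two laws.} Let $\eps=1/n$, and compare $P^\circ$ with the law obtained from it by setting $Y=0$. The sample laws are at total variation distance at most $nz_S\le1/2$, while the parameters differ by $H(B_S)/(b+3/2)$. By Le Cam's two-point inequality the minimax risk is at least a quarter of this difference, which exceeds the right side of \eqref{eq:chain}.
\end{proof}

\section{Proofs of the theorems}

For the upper bounds, fix $P\in\M_T(f)$ and any $P'$ with $\err(P,P')\le\eps$. Let $\Delta=|\Psi_0(P')-\Psi_0(P)|\le1$, which we may assume to be positive. With
\begin{equation}
x=100\eps/\Delta^2,\qquad\text{we have}\quad G(x)\ge\Delta/2\quad\text{if }x\le1,
\label{eq:x}
\end{equation}
by \eqref{eq:stab:1}. We write $r(p)=f(p)/p$. This function is nondecreasing, is at most $1/4$, and vanishes at zero.

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

\emph{Upper bound.} Let $k=\lfloor(1+\eta)N\rfloor+1$ and take $x$ from \eqref{eq:x}. If $x\le1$, apply Lemma \ref{lem:orbit} with $K=100/(\eta\Delta^2)$. Since $x/K\le\eps$, we get $J_k(\eps)\le500/(\eta\Delta^2)$. If $x>1$, then $J_k(\eps)\le J_1(\eps)\le1/(4\eps)\le25/\Delta^2$. In both cases $\Delta\le23\{\eta J_k(\eps)\}^{-1/2}$.

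\emph{Lower bound.} Let $(p_j)$ attain $J=J_{2T}(\eps)$. Put $\tilde p_0=1$ and $\tilde p_j=\min(p_j,\tilde p_{j-1}/2)$. Let $S\le2T$ be the first even index with $\tilde p_S\le\eps$. We bound the terms $f(\tilde p_{j-1})/\tilde p_j$ for $1\le j\le S$.

If $\tilde p_j=p_j$, then $p_j\le p_{j-1}/2$, so the term is at most twice the $j$th term of \eqref{eq:J}. Otherwise it equals $2r(\tilde p_{j-1})\le1/2$. If also $1<j<S$, then
\[
2r(\tilde p_{j-1})\le4\int_{\tilde p_{j-1}}^{2\tilde p_{j-1}}f(p)p^{-2}dp,
\]
and these ranges of integration lie in $[\eps,1]$ without overlapping. The sum of all terms is thus at most $2J+4I(\eps)+1\le6J+1$.

The sequence $z_j=\tilde p_j/2$, $j\le S$, at least halves at each step, so it meets the conditions of Lemma \ref{lem:chain}. By convexity, $\sum_{j=1}^Sf(z_{j-1})/z_j\le6J+1$. Since $\delta_j\le f(z_{j-2})$, the right side of \eqref{eq:chain} is at least $e^{-3(6J+1)}/54\ge e^{-7-18J}$. \qed

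\subsection{Proof of Theorem \ref{thm:test}}
\label{app:test}

\emph{Part a, upper bound.} Since $r$ is nondecreasing, $I(st)\le I(s)+I(t)$ for $s,t\in(0,1]$. Take $x$ from \eqref{eq:x}, and suppose first that $x\le1/2$. On $[2x,1]$ the function of Lemma \ref{lem:ode} satisfies $\phi\ge\Delta/8$, so
\[
y\phi'(y)/\phi(y)\ge2r\{y\phi(y)/2\}\ge2r(y\Delta/16).
\]
Integrating against $dy/y$ gives $\log(8/\Delta)\ge2\{I(x\Delta/8)-I(\Delta/16)\}$. As $\eps\ge(x\Delta/8)(\Delta/16)$, we conclude that
\begin{equation}
I(\eps)\le\tfrac12\log(8/\Delta)+2I(\Delta/16).
\label{eq:sharp}
\end{equation}
If $x>1/2$, then $\eps>(\Delta/16)^2$ and \eqref{eq:sharp} holds as well. Because $r$ vanishes at zero, for each $\eta>0$ there is $C_\eta$ with $I(p)\le\eta\log(1/p)+C_\eta$ for all $p$. Thus $I(\eps)\le(\frac12+2\eta)\log(1/\Delta)+C_\eta'$, where $C'_\eta$ depends only on $\eta$ and $f$. Since $I(\eps)\to\infty$, the upper bound follows.

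\emph{Part a, lower bound.} Fix an integer $k\ge2$ and put $\rho=1-1/k$. Let $j_0$ be the least index such that $\rho^{j_0}\le\eps$ and $S=j_0+k-1$ is even. Define
\[
z_j=\rho^j/2\quad(j\le j_0),\qquad z_{j_0+i}=z_{j_0}(1-i/k)\quad(1\le i\le k).
\]
The differences are nonincreasing. Also $S=O_k\{\log(1/\eps)\}$, so $S\le2T$ eventually.

For $2\le j\le S+1$ we have $z_{j-2}\le2z_{j-1}$, and hence $\delta_j/z_{j-1}\le1/2$. Only $O_k(1)$ indices have $z_j<\eps$. For the other indices,
\[
\frac{\delta_j}{z_{j-1}}\le\frac1\rho\int_{z_j}^{z_{j-2}}\frac{f'(p)}p\,dp.
\]
These intervals cover almost every point at most twice, and integration by parts gives $\int_\eps^1f'(p)p^{-1}dp\le I(\eps)+1/4$. Lemma \ref{lem:chain} yields $\Risk_T(n,\eps)\ge c_k\exp\{-2I(\eps)/\rho\}$ with $c_k>0$. As $k$ is arbitrary, the lower bound follows.

\emph{Part b.} There is a fixed $b>1$ with $b^{-2T}\le\eps$ eventually. The partition $p_j=\max(b^{-j},\eps)$ gives
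\[
J_{2T}(\eps)\le(b-1)\sum_{j\ge0}r(b^{-j})\le(b-1)\Big\{\frac14+\frac{I(0)}{\log b}\Big\}<\infty,
\]
and Theorem \ref{thm:main} applies. \qed

\subsection{Proof of Theorem \ref{thm:horizon}}
\label{app:horizon}

Let $q_0=1$ and $q_{i+1}=f(q_i)$. Then $0<q_i\le4^{-i}$, and $\nu=\nu(\eps)\to\infty$.

\emph{Part a.} Put $k=\lfloor2(1+\eta)T\rfloor+1\le(1-\eta^2)\nu+1$. By Theorem \ref{thm:main} it is enough to show that $J_k(\eps)\to\infty$. Suppose instead that $J_k(\eps)\le C-1$ along a subsequence. An optimal partition, extended by $p_j=\eps$ for $j>k$, then satisfies $p_j\ge f(p_{j-1})/C$ for all $j$.

Fix an integer $b$, and choose $i_0$ with $r(q_{i_0})\le C^{-b}$. If $p_j\ge q_i$ for some $i\ge i_0$, then $p_j\ge C^bq_{i+1}$. Convexity gives $f(sq)\ge sf(q)$ when $s\ge1$ and $sq\le1$. So, by induction, $p_{j+l}\ge C^{b-l}q_{i+1+l}$ for $0\le l\le b$. In particular, $p_{j+b}\ge q_{i+b+1}$. Starting from $p_0\ge q_{i_0}$, we find
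\[
\nu\le i_0+(b+1)\lceil k/b\rceil\le(1+1/b)(1-\eta^2)\nu+O(1).
\]
For large $b$ this is a contradiction.

\emph{Part b.} Fix an integer $b>1/\eta$. For large $j$, join $q_j$ to $q_{j+b}$ through the points
\[
q_j,\quad j^{-2b}q_j,\quad j^{-2(b-1)}q_{j+1},\quad\ldots,\quad j^{-2}q_{j+b-1},\quad q_{j+b}.
\]
By the hypothesis, $r(q_j)\le r(4^{-j})=O(j^{-2b-2})$, so these points decrease. The first of the $b+1$ cells contributes at most $j^{2b}r(q_j)=O(j^{-2})$ to \eqref{eq:J}. Each of the others contributes at most $j^{-2}$, since $f(sq)\le sf(q)$ for $s\le1$.

Begin with one cell from $1$ to $q_{j_1}$, for a large fixed $j_1$. Append the blocks for $j=j_1,j_1+b,\ldots$, and truncate at $\eps$. The Darboux sum is bounded uniformly in $\eps$. The number of cells is at most $(1+1/b)\nu+O(1)$, which is eventually at most $2T$. Theorem \ref{thm:main} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:fixed}}
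\label{app:fixed}

Constants here may depend on $f$ and $T$. Note that $f(p)\ge c'p^\alpha$ on $[0,1]$ for some $c'>0$. For $0<x\le y\le1$, let $B=\{m_{t-1}\ge y,\ m_t<x\}$. On $B$, the coordinate that moves at step $t$ is below $x$, and the other is at least $y$. So (A3) gives $f\{yH(B)\}\le xH(B)$, and therefore
\[
H(m_t<x)\le H(m_{t-1}<y)+C(xy^{-\alpha})^{1/(\alpha-1)}.
\]
Put $s_t=1/(\alpha^t-1)$. Take $y=1$ for $t=1$ and $y=x^{s_t/s_{t-1}}$ for $t\ge2$. Induction gives $H(m_t<x)\le Cx^{s_t}$.

Let $s=s_N$, which is less than one by assumption. Apply \eqref{eq:stab:k} with $x_i=2^{-i}$ and $x_k\asymp\eps^{1/(1+s)}$. The sum is bounded by a geometric series, and
\[
\Delta\le C\big\{x_k^s+\eps/x_k+(\eps x_k^{s-1})^{1/2}\big\}\le C\eps^{s/(1+s)}=C\eps^{\alpha^{-N}}.
\]

For the lower bound, apply Lemma \ref{lem:chain} with $S=N$ and $z_j=f(z_{j-1})$ for $1\le j\le N$. Every ratio $\delta_j/z_{j-1}$ is at most one, so the risk is at least a constant times $z_0$. Since $z_N\asymp z_0^{\alpha^N}$, the condition $z_N\le\eps/2$ permits $z_0\asymp\eps^{\alpha^{-N}}$. \qed

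\subsection{Proof of Theorem \ref{thm:conditional}}
\label{app:conditional}

The case $t=0$ of the hypothesis and Jensen's inequality give $P\in\M_T(f)$. Put $b=f(1/16)$ and $x_0=b/4$. We first record two bounds.

First, $G(x_0)\le1-b$. This is clear if $G(x_0)<1/2$. Otherwise, Lemma \ref{lem:ode} gives $\phi\ge1/4$, and hence $\phi'\ge4b$, on $[1/2,1]$. Then
\[
1\ge\phi(1)\ge G(x_0)(1-2x_0)^2+2b\ge G(x_0)+b.
\]
Second, with $f^{-1}(y)=\sup\{p\le1:f(p)\le y\}$,
\[
H(\sigma_{x_0}\le N,\ m_{\sigma_{x_0}}<y)\le2f^{-1}(y)/x_0.
\]
Indeed, the part $B$ of this event on which $V$ is the smaller coordinate has $P_1(B)\ge x_0H(B)$ and $P_0(B)\le y$, so (A3) applies. The other part is symmetric.

Let $\tau_0=0$, and let $\tau_i$ be the first $t$ in $(\tau_{i-1},N]$ at which $\min(U_t/U_{\tau_{i-1}},V_t/V_{\tau_{i-1}})<x_0$, or infinity if there is none. Call the value of this minimum $\zeta_i$. By the hypothesis, the two bounds apply conditionally on $\F_{\tau_{i-1}}$. So the conditional probability of $\{\tau_i<\infty\}$ is at most $1-b$, and that of $\{\tau_i<\infty,\ \zeta_i<y\}$ is at most $2f^{-1}(y)/x_0$. Since $m_N\ge x_0\prod_{i:\tau_i<\infty}\zeta_i$,
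\[
G(x_0y^k)\le(1-b)^k+2kf^{-1}(y)/x_0\qquad(k\ge1,\ 0<y<1).
\]
Choosing $k$ large and then $y$ small shows that $G(x)\to0$ as $x\to0$, uniformly. Inequality \eqref{eq:stab:1} gives the first assertion.

If $f(p)\ge cp^\alpha$, then $f^{-1}(y)\le(y/c)^{1/\alpha}$. For small enough $s>0$, integrating the tail gives
\[
\EE_H[\zeta_i^{-s};\ \tau_i<\infty\mid\F_{\tau_{i-1}}]\le1-b+C\int_1^\infty w^{-1/(\alpha s)}dw\le1-b/2.
\]
Hence $\EE_Hm_N^{-s}\le x_0^{-s}\sum_{k\ge0}(1-b/2)^k$, and $G(x)\le Cx^s$. Taking $x=\eps^{1/(1+2s)}$ in \eqref{eq:stab:1} gives the second assertion with $\beta=s/(1+2s)$. \qed

\end{document}
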